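# A Single Short Proof of the Curvature Guarantees for Submodular Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal pricing problem, a seller prices indivisible items so as to maximize his profit while every buyer receives a best bundle. For monotone submodular valuations and unlimited budgets, Maehara, Kawase, Sumita, Tono, and Kawarabayashi gave algorithms for a single buyer, for multiple buyers, and for collaborating buyers. Each earns at least $1-\kappa(s^*)$ times the optimal profit, where $\kappa$ is the curvature and $s^*$ is the number of items in an optimal sale. The output is stable in the first and third cases and approximately stable in the second. We prove all three guarantees, for the same algorithms, by one short argument. It needs no bound on individual optimal prices and no estimate of the marginal values of the buyers' aggregated valuation. It also shows that the algorithm for multiple buyers is valid for collaborating buyers, and never earns less than the algorithm designed for them.

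## 1 Introduction

### 1.1 Background and motivation

Consider a seller who posts a price on each of his items and proposes a bundle to each buyer. The proposal is *stable* if no buyer prefers another bundle at these prices. Items may remain unsold, and the seller looks for the stable proposal with the largest total payment.

Maehara et al. (2017) studied this problem for monotone submodular valuations and showed that it is NP-hard already for one buyer. Their main result is an approximation guarantee in terms of the *curvature*, which measures how far a marginal value can fall below the value of the item alone. It has three parts: a single buyer (their Theorem 7), multiple buyers (Theorem 10), and collaborating buyers (Theorem 12). We use the numbering of the arXiv version.

The three parts have separate proofs. The last is the most involved, because collaborating buyers act as one buyer whose valuation need not be submodular. Our purpose is to show that one argument covers all three.

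### 1.2 Our contributions

We prove one statement for monotone submodular valuations and unlimited budgets (Theorem 1). The three guarantees follow at once (Corollary 2). The proof rests on two observations.

- **Stability.** Each offered item has a buyer who is willing to add it to whichever offered items he already holds. So a partial purchase can be completed without lowering anyone's utility.
- **Profit.** The algorithm's profit can be compared directly with the buyers' total valuation. The only fact needed about an optimal solution is then that its buyers do no worse than by buying nothing.

The following table compares the two analyses.

| Step | Maehara et al. | This paper |
|---|---|---|
| Upper bound on the optimum | Each optimal price is bounded by a marginal value, in each model; Lemma 13 bounds the aggregated marginals from above | Comparison with the empty purchase |
| Buyers accept the offered items | Lemma 3 for one buyer; a separate estimate for multiple buyers; Lemma 14 and an item-by-item argument for collaborating buyers | One inequality, (7), used twice |
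| Lower bound on the algorithm's profit | Three chains of inequalities | One chain |

The original proofs are elementary, and for a single buyer alone the saving is small. The main saving is that neither multiple-buyer model needs an analysis of its own. In particular, both lemmas on the aggregated valuation disappear.

The complete proof is in Appendix A and uses no outside result. Appendix B recovers the extension of Maehara et al. to a limited budget held by one buyer or shared by collaborating buyers.

### 1.3 Related work

The closest work is that of Maehara et al. (2017), and we know of no other proof of their guarantees. The models and algorithms below are theirs. We also keep two of their ideas: comparing a set with the equally large set of highest singleton values, and proving approximate stability by placing zero between the two sides. Our completion step is related to the one-item exchange in the proof of their Lemma 14. It adds all missing items at once and chooses recipients by marginal value, so that it serves for non-collaborating buyers too. Their Theorem 19 already compares the optimal profit with the total valuation, for one buyer and with the curvature of the whole item set.

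Curvature was introduced by Conforti and Cornuéjols (1984). Bounding a submodular function by sums of marginal values is classical (Nemhauser, Wolsey, and Fisher 1978). Giving an item to a buyer of highest marginal value is familiar from the greedy allocation of Lehmann, Lehmann, and Nisan (2006). Babaioff, Nisan, and Paes Leme (2014, Lemma 7) use the fact that a submodular buyer always takes an item priced below its last marginal value.

Total valuation, or *welfare*, is a standard benchmark in the literature on envy-free pricing that follows Guruswami et al. (2005). Feldman, Gravin, and Lucier (2015) discuss this benchmark and show that, with two submodular buyers and $m$ items, exact stability can cost a factor $\Omega(\sqrt m)$ in welfare. This does not conflict with Theorem 1, which gives non-collaborating buyers only approximate stability. Roughgarden, Talgam-Cohen, and Vondrák (2016) study welfare for nearly linear valuations, including those of bounded curvature, and use singleton values to approximate nearly additive ones.

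## 2 Preliminaries

This section fixes the notation and recalls the pricing models.

### 2.1 Submodular function and curvature

Let $V$ be a nonempty finite set of items and $N=\{1,\dots,n\}$ the set of buyers. Buyer $i$ has a monotone nondecreasing submodular valuation $f_i:2^V\to\mathbb R$ with $f_i(\emptyset)=0$. We write $x$ for $\{x\}$ and put

$$
m_i(x,S)=f_i(S)-f_i(S\setminus x)\quad(x\in S),\qquad v(x)=\max_{i\in N}f_i(x).
$$

Both $v$ and price vectors are extended additively to sets, so that $v(Y)=\sum_{x\in Y}v(x)$. Monotonicity and the diminishing returns property give

$$
0\le m_i(x,S)\le m_i(x,T)\le f_i(x)\le v(x)\qquad(x\in T\subseteq S). \tag{1}
$$

The *curvature* $\kappa(s)$ is the smallest nonnegative number such that

$$
(1-\kappa(s))f_i(x)\le m_i(x,S)\qquad(i\in N,\ |S|=s,\ x\in S). \tag{2}
$$

It is the maximum of the buyers' individual curvatures, and $0\le\kappa(s)\le1$. (The definition in Maehara et al. reads "largest". This is a misprint, since (2) remains true when $\kappa(s)$ increases.)

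### 2.2 Optimal pricing problem

A price vector is a map $p:V\to\mathbb R\cup\{+\infty\}$. An *assignment* $\mathbf X=(X_1,\dots,X_n)$ is a partition of a set $X\subseteq V$ of sold items, with empty parts allowed. Its *profit* is $p(X)$. Budgets are unlimited except in Appendix B.

For $0\le\alpha\le1$, the pair $(p,\mathbf X)$ is *$\alpha$-stable* if

$$
f_i(X_i)-p(X_i)\ge\alpha f_i(Y)-p(Y)\qquad(i\in N,\ Y\subseteq V).
$$

It is *stable* if this holds with $\alpha=1$. The *optimal pricing problem* asks for a stable pair of maximum profit.

*Collaborating buyers* maximize the sum of their utilities. Their aggregated valuation and demand set are

$$
f(Y)=\max_{(Y_1,\dots,Y_n)\text{ partition of }Y}\ \sum_{i\in N}f_i(Y_i),
\qquad
D(p)=\operatorname*{argmax}_{Y\subseteq V}\ \bigl(f(Y)-p(Y)\bigr).
$$

In this model the seller maximizes $p(X)$ subject to $X\in D(p)$. For $n=1$ the two models coincide.

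## 3 Pricing algorithm

The three algorithms of Maehara et al. try the same sets and differ only in their prices, so we state them together. Ties are broken arbitrarily.

> **Algorithm 1** (Maehara et al. 2017).
>
> **For** $s=1,\dots,|V|$:
>
> 1. Let $X^s$ consist of $s$ items with the largest values $v(x)$.
> 2. Put $p^s(x)=+\infty$ for $x\notin X^s$. On $X^s$, use one of the following rules, fixed in advance:
> $$\textit{max rule: }\ p^s(x)=\max_{k\in N}m_k(x,X^s),\qquad \textit{ratio rule: }\ p^s(x)=v(x)\min_{k\in N}\frac{m_k(x,X^s)}{f_k(x)}.$$
> 3. Form $\mathbf X^s=(X_1^s,\dots,X_n^s)$ by giving each $x\in X^s$ to a buyer $i$ maximizing $m_i(x,X^s)$.
>
> **Return** $(p,X,\mathbf X)=(p^s,X^s,\mathbf X^s)$ for an $s$ maximizing $p^s(X^s)$.

A ratio $0/0$ is read as $1$, so a buyer with no value for an item does not affect its price.

The max rule gives their Algorithm 2. The ratio rule gives their Algorithm 3, which returns only $p$ and $X$. For $n=1$, both rules give their Algorithm 1.

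**Theorem 1.** *Let $f_1,\dots,f_n$ be monotone nondecreasing submodular valuations with $f_i(\emptyset)=0$, and let budgets be unlimited. Under either rule, the output of Algorithm 1 satisfies:*

- (a) *$(p,\mathbf X)$ is $(1-\kappa(|X|))$-stable;*
- (b) *$X\in D(p)$;*
- (c) *$p(X)\ge(1-\kappa(|Y|))\,f(Y)$ for every $Y\subseteq V$.*

As in the original model, (b) lets the collaborating buyers divide $X$ among themselves. It does not assert that $\mathbf X$ attains $f(X)$.

## 4 Single, multiple, and collaborating buyers

We now state the main result of Maehara et al., which is a special case of Theorem 1.

**Corollary 2** (Maehara et al. 2017, Theorems 7, 10, and 12). *Under the assumptions of Theorem 1, the following hold.*

1. *For a single buyer, the output is stable.*
2. *For multiple buyers, the output of the max rule is $(1-\kappa(|X|))$-stable.*
3. *For collaborating buyers, the output of the ratio rule satisfies $X\in D(p)$.*

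*In each case, if an optimal solution of the corresponding problem sells $X^*$ at prices $p^*$, then*

$$
p(X)\ge(1-\kappa(|X^*|))\,p^*(X^*). \tag{3}
$$

**Remark 3.** Collaborating buyers do not need a separate algorithm. Theorem 1 applies to the max rule as well, and by (5) below, its prices in each round are at least those of the ratio rule. The difference can be large. For $f_1(Y)=|Y|$ and $f_2(Y)=\min\{1,|Y|\}$, the max rule earns $|V|$. The ratio rule earns $1$, since it prices every offered item at zero when $s\ge2$.

**Remark 4.** Comparing with the valuation loses nothing in the worst case: with arbitrary tie-breaking, the factor in (3) is tight for the algorithm even when $n=1$. Fix $c\in[0,1]$ and $k\ge2$, divide $k^2$ items into $k$ blocks of size $k$, and let

$$
f_1(Y)=|Y|-c\cdot\#\{\text{blocks contained in }Y\}.
$$

An item has marginal value $1-c$ if it completes a block, and $1$ otherwise. Hence $f_1$ is monotone submodular, and $\kappa(s)=c$ for $s\ge k$.

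Offering only $k-1$ items of each block, at price $1$, gives a stable sale of profit $k(k-1)$. Thus $|X^*|\ge f_1(X^*)\ge p^*(X^*)\ge k(k-1)$, and $\kappa(|X^*|)=c$. If the algorithm takes the items block by block, each round has at most one partly offered block and earns at most $(1-c)k^2+ck$. The ratio of this bound to $k(k-1)$ tends to $1-c$.

## 5 Conclusion

All three curvature guarantees come from one property of the prices. Each offered item costs at least $1-\kappa(s)$ times its highest singleton value, and at most its highest marginal value in the offered set. The lower bound secures the profit and limits what a buyer can gain by deviating. The upper bound ensures that every offered item can be sold. The proof applies unchanged to any pricing rule between these bounds.

## Appendix A: Proofs

**Proof of Theorem 1.** Adding items one at a time in (1) gives $f_i(Y)\le v(Y)$. Summing over the parts of a partition, we get

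$$
f_i(Y)\le f(Y)\le v(Y)\qquad(Y\subseteq V). \tag{4}
$$

Let $x\in X_i^s$, and choose $j$ with $f_j(x)=v(x)$. Then

$$
(1-\kappa(s))\,v(x)\ \le\ v(x)\min_{k\in N}\frac{m_k(x,X^s)}{f_k(x)}\ \le\ m_j(x,X^s)\ \le\ m_i(x,X^s), \tag{5}
$$

by (2), by taking $k=j$, and by Step 3, respectively. The second and fourth terms are the prices set by the two rules. So under either rule,

$$
(1-\kappa(s))\,v(x)\le p^s(x)\le m_i(x,X^s)\qquad(x\in X_i^s). \tag{6}
$$

The lower bound also holds outside $X^s$, where the price is infinite.

Write $u_i(Y)=f_i(Y)-p(Y)$. If buyer $i$ holds a subset of $X$ and receives a further item $x\in X_i$, his valuation rises by at least $m_i(x,X)\ge p(x)$, by (1) and (6). Hence

$$
u_i(Y\cup Z)\ge u_i(Y)\qquad(Y\subseteq X,\ Z\subseteq X_i). \tag{7}
$$

(a) For every $Y\subseteq V$, we have

$$
u_i(X_i)\ge u_i(\emptyset)=0\ge(1-\kappa(|X|))f_i(Y)-p(Y).
$$

The first inequality is (7). The second follows from (4) and the lower bound in (6).

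(b) A set not contained in $X$ has infinite price. So let $Y\subseteq X$, and let $(Y_1,\dots,Y_n)$ attain $f(Y)$. The sets $Y_i\cup(X_i\setminus Y)$ partition $X$, and (7) gives

$$
f(X)-p(X)\ge\sum_{i\in N}u_i\bigl(Y_i\cup(X_i\setminus Y)\bigr)\ge\sum_{i\in N}u_i(Y_i)=f(Y)-p(Y).
$$

(c) For $Y=\emptyset$ the claim is $p(X)\ge0$, which follows from (6). Otherwise put $s=|Y|$. By (4), the choice of $X^s$, (6), and the choice of the output,

$$
(1-\kappa(s))f(Y)\le(1-\kappa(s))\,v(Y)\le(1-\kappa(s))\,v(X^s)\le p^s(X^s)\le p(X).\qquad\blacksquare
$$

**Proof of Corollary 2.** Statement 2 is Theorem 1(a). Statements 1 and 3 are Theorem 1(b), since $f=f_1$ when $n=1$.

In an optimal solution, the buyers do at least as well as by buying nothing. For collaborating buyers, this says that $p^*(X^*)\le f(X^*)$. Otherwise it gives $p^*(X^*)\le\sum_i f_i(X_i^*)\le f(X^*)$. Theorem 1(c) with $Y=X^*$ now yields (3). $\blacksquare$

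## Appendix B: Extension to a limited budget

Suppose that one buyer, or a group of collaborating buyers, has a total budget $B\ge0$. The demand set is then defined by maximizing $f(Y)-p(Y)$ over the sets with $p(Y)\le B$.

Following Maehara et al., run Algorithm 1 and, if $p(X)>B$, lower the prices on $X$ in any way until they sum to $B$. Call the resulting price vector $p'$.

**Corollary 5** (Maehara et al. 2017, Appendix). *For valuations as in Theorem 1 and a single or shared budget $B$, the set $X$ is demanded at $p'$. Moreover, $p'(X)\ge(1-\kappa(|X^*|))\,p^*(X^*)$ for every optimal solution $(p^*,X^*)$ of the budgeted problem.*

**Proof.** The proof of Theorem 1(b) uses only the upper bound in (6) and the infinite prices outside $X$. Both hold for $p'$. Thus $X$ maximizes $f(Y)-p'(Y)$ over all $Y\subseteq V$, and it is affordable.

The empty set is affordable at $p^*$, so $p^*(X^*)\le\min\{B,f(X^*)\}$. By Theorem 1(c),

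$$
p'(X)=\min\{B,p(X)\}\ge(1-\kappa(|X^*|))\min\{B,f(X^*)\}\ge(1-\kappa(|X^*|))\,p^*(X^*).\qquad\blacksquare
$$
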